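# Strengthening Learn New Secrets is NEXP-Complete in Static Gossip and in Dynamic Gossip with Prior Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip protocol "Learn New Secrets" (LNS), an agent may only call agents whose secrets she does not know. Van Ditmarsch, Gattinger, Kuijer and Pardo gave graphs on which LNS can succeed, but no symmetric epistemic strengthening of LNS always succeeds. We ask whether such examples can be improved to a usable characterization. We keep their assumptions of a global clock and a commonly known graph, and we show that deciding whether a graph admits a strongly successful strengthening is NEXP-complete in two settings: static gossip where each agent starts with only her own secret, and dynamic gossip where agents may start with further secrets. Hardness holds for graphs with a single nontrivial automorphism, whereas without one the problem is in NP. In both settings it follows, without any complexity assumption, that no strengthening with polynomial-time call conditions is strongly successful wherever some strengthening is.

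## 1 Introduction

In the gossip problem every agent holds a secret, and two agents in a telephone call tell each other all the secrets they know. The aim is that everyone learns everything. An agent can only call those whose numbers she has. In *static* gossip these numbers never change. In *dynamic* gossip they are passed on with the secrets [3].

The protocol LNS [2] avoids useless calls by letting an agent call only those whose secrets she lacks. On an incomplete network it may get stuck. For dynamic gossip, the networks on which it never gets stuck have a simple description [3]. On many other networks some executions succeed and others fail.

Van Ditmarsch, Gattinger, Kuijer and Pardo [1] proposed to *strengthen* LNS by forbidding some of its calls. The restriction must be *epistemic*: callers must know whether they may call. It must also be *symmetric*: it must not depend on the names of agents. They defined four general strengthening procedures. They also showed that on some graphs no strengthening guarantees success, although LNS can succeed. Their examples have six agents for dynamic gossip and four for static gossip.

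The static example shows the phenomenon that we will use. Agents 2 and 3 both have the numbers of agents 0 and 1. The sequence $2{\to}0;\,3{\to}1;\,2{\to}1;\,3{\to}0$ is successful. But agent 3 does not see whom agent 2 called. By symmetry, a protocol that permits $3{\to}1$ as the second call also permits $3{\to}0$, after which agent 0 never learns the secret of 1. So the first call of agent 3 behaves like a coin toss that the protocol cannot control.

One would like to go beyond examples, with a criterion for when LNS can be repaired and a practical strengthening that repairs it whenever possible. Our main result rules out both in two settings.

**Theorem 1.** *Deciding whether LNS has a strongly successful symmetric epistemic strengthening on a given gossip graph is NEXP-complete*

*(a) in static gossip, for initial graphs (every agent knows only her own secret);*

*(b) in dynamic gossip, for arbitrary gossip graphs (agents may know further secrets).*

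*In both cases hardness holds for graphs that have exactly two automorphisms and on which LNS is weakly successful.*

The input is only the graph. The protocol and the goal are fixed, and the agents have no initial uncertainty. The idea of the proof is that one mirror symmetry already supplies arbitrarily many independent coin tosses. We use them as the questions of a two-prover proof system, and we build a network that checks the answers. We do not prove hardness for dynamic gossip on initial graphs.

Section 2 gives the definitions and the upper bound. Section 3 develops the tools shared by the two reductions, which follow in Sections 4 and 5. Section 6 derives limits on strengthening procedures. Section 7 discusses related work and open questions.

## 2 Gossip Graphs and Strengthenings

### 2.1 Gossip Graphs and Calls

We use the framework of [1].

**Definition 2 (Gossip Graph; Call).** A *gossip graph* is a triple $G=(A,N,S)$, where $A$ is a set of $n$ agents and $a\in S_a\subseteq N_a\subseteq A$ for each $a\in A$. Agent $a$ has the numbers of the agents in $N_a$ and the secrets of those in $S_a$. The members of $N_a\setminus S_a$ are her *pure numbers*. The graph is *initial* if $S_a=\{a\}$ for all $a$.

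LNS permits the call $a\to b$ iff $b$ is a pure number of $a$. The call replaces both $S_a$ and $S_b$ by $S_a\cup S_b$. In dynamic gossip it also replaces both $N_a$ and $N_b$ by $N_a\cup N_b$. In static gossip $N$ stays fixed, so $S_a\subseteq N_a$ need not persist.

Throughout, "$a$ *knows* $b$" means $b\in S_a$, and a *sequence* is a sequence of calls permitted by LNS. An *expert* knows all agents, and a sequence is *successful* if it makes everyone an expert. LNS is *weakly successful* on $G$ if some sequence is successful. Note that experts make no calls, and that two agents talk to each other at most once.

### 2.2 Symmetric and Epistemic Strengthenings

The *view* of $a$ after a sequence has one entry for each call. If $a$ takes part in the call, the entry records the call and the partner's numbers and secrets just before it. Otherwise the entry is blank. An *automorphism* of $G$ is a permutation of $A$ preserving $N$ and $S$.

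**Definition 3 (Strengthening).** A *strengthening on $G$* is a nonempty prefix-closed set $P$ of sequences that is

- *symmetric*: $J(P)=P$ for every automorphism $J$ of $G$;
- *epistemic*: if $a$ has the same view after $\sigma,\tau\in P$ and $(\sigma;a{\to}b)\in P$, then $(\tau;a{\to}b)\in P$.

A call $\gamma$ is *permitted* after $\sigma$ if $(\sigma;\gamma)\in P$. A sequence in $P$ is *terminal* if no call is permitted after it. We call $P$ *strongly successful* if all its terminal sequences are successful, and $G$ *strengthenable* if such a $P$ exists.

For initial graphs, these sets are exactly the values at $G$ of the symmetric epistemic semantic strengthenings of LNS in [1]. To extend $P$ to all graphs, transport it to the isomorphic copies of $G$ and use LNS elsewhere. For Theorem 1(b) we apply the same definition to a commonly known graph that need not be initial.

**Proposition 4.** *In static and in dynamic gossip, strengthenability is in NEXP. A graph without nontrivial automorphisms is strengthenable iff LNS is weakly successful on it, which is an NP condition.*

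*Proof.* Sequences have length at most $\binom n2$, so there are $2^{O(n^2\log n)}$ of them. Guess $P$ and check Definition 3 exhaustively. For the second claim, the prefixes of one successful sequence form an epistemic set, because a view determines the length of the sequence. ∎

We describe strengthenings by *timetables*. A timetable is a list of rounds, each of a fixed length. At the start of a round, every agent determines from her view whether she is on duty and, if so, a nonempty set of pure numbers. She may call any member of this set until she has made one call. The number of agents on duty must equal the length of the round, and none of them may be called during it. Since a view determines the current round, a timetable defines an epistemic set of sequences.

## 3 Coins and Provers

### 3.1 Coins

Fix an automorphism $J$ of $G$ and a strongly successful strengthening $P$ on $G$. Every sequence in $P$ then extends to a successful one.

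**Definition 5 (Coin).** An agent $c$ is a *coin* if $J(c)=c$, she has exactly two pure numbers in $G$, which $J$ exchanges, and in no successful sequence is she called before she has made a call. An *outcome* $\alpha$ chooses one of the two numbers for each coin. A sequence *obeys* $\alpha$ if every coin who has called made her first call to the chosen agent.

The next lemma isolates the symmetry argument used in [1].

**Lemma 6.** *Suppose a coin $c$ has made no call in $\sigma\in P$. If one of her two calls is permitted after $\sigma$, then so is the other.*

*Proof.* Since $\sigma$ extends to a successful sequence, $c$ takes part in no call of $\sigma$. So she has the same blank view after $\sigma$ and $J(\sigma)$. If $c\to b$ is permitted after $\sigma$, then $c\to J(b)$ is permitted after $J(\sigma)$, and hence after $\sigma$. ∎

An agent can also learn something from not being scheduled. The following lemma lets us control this information.

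**Lemma 7 (Independent Scheduling).** *Divide the coins into classes. Let $X=X_1\times\dots\times X_k$ be nonempty, where $X_i$ is a set of outcomes for class $i$. For each $\alpha\in X$, let $\sigma(\alpha)\in P$ be a non-terminal sequence obeying $\alpha$. Suppose there are sets of agents $E_i(\alpha_i)$ such that*

1. *$E_i(\alpha_i)$ contains no coins of other classes, and the views of its members after $\sigma(\alpha)$ depend only on $\alpha_i$;*
2. *every agent permitted to call after $\sigma(\alpha)$ belongs to some $E_i(\alpha_i)$.*

*Then there are an index $i$ and calls $\gamma(\alpha_i)$ by members of $E_i(\alpha_i)$ such that, for all $\alpha\in X$, the sequence $\sigma(\alpha);\gamma(\alpha_i)$ is in $P$ and obeys $\alpha$.*

*Proof.* The calls permitted to members of $E_i(\alpha_i)$ depend only on $\alpha_i$. If for every $i$ there were an $\alpha_i$ with no such call, combining them would give a terminal $\sigma(\alpha)$. So for some $i$ we can choose a permitted call for every $\alpha_i$. If it is the first call of a coin, Lemma 6 lets us take the one prescribed by $\alpha_i$. ∎

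### 3.2 Encoding a Proof System

We use the following result.

**Theorem 8 (Feige and Lovász [4]).** *Every $L\in\mathrm{NEXP}$ has a polynomial-time verifier of the following form. Given a word $w$ and a string $r\in\{0,1\}^\lambda$, where $\lambda\ge1$ is polynomial in $|w|$, it computes questions $Q_1(r),Q_2(r)\in\{0,1\}^\lambda$, and then accepts or rejects answers $y_1,y_2\in\{0,1\}^\lambda$. Say that provers $f_1,f_2:\{0,1\}^\lambda\to\{0,1\}^\lambda$ win $r$ if the answers $y_i=f_i(Q_i(r))$ are accepted. If $w\in L$, some provers win every $r$. If $w\notin L$, any provers win at most a fraction $2^{-|w|}$ of all $r$.*

Fix a NEXP-complete language $L$ and a word $w$. We use Boolean variables in three *parts*.

- Part 0 has a reference variable $e_0$ and $\lambda$ variables for $r$.
- Part $i\in\{1,2\}$ has a reference variable $e_i$, $\lambda$ variables for a question $x_i$, and $\lambda$ *answer variables* for $y_i$.

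The variables listed here, other than answer variables, are *chance variables*.

An assignment *encodes* the tuple $(r,x_1,x_2,y_1,y_2)$ obtained by adding to each variable, modulo 2, the reference variable of its part. Complementing all values in one part does not change this tuple. The assignment is *good* if $(x_1,x_2)\ne(Q_1(r),Q_2(r))$, or if the verifier accepts $y_1,y_2$ on $r$.

A clause is a set of literals. We write $\bar C$ for the clause obtained by negating every literal of $C$.

**Lemma 9.** *In polynomial time one can compute clause sets $K^+$ and $K^-$, with auxiliary variables that we add to part 0, such that the following hold.*

1. *An assignment extends to a model of $K^+$ iff it is good, and to a model of $K^-$ iff it is not good.*
2. *Each set is closed under $C\mapsto\bar C$, and its clauses have at least two literals. For each of its variables $v$, it has a clause containing $v$ but not $\bar v$.*
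3. *For each set, the only permutations of its literals that commute with negation and preserve the set are the identity and negation.*

*Proof.* Apply Tseitin's translation [5] to a circuit for "good" or for "not good". Every resulting clause contains an auxiliary variable. As in the usual reduction to not-all-equal satisfiability, add the literal $e_0$ to every clause. Delete tautologies, and close under $C\mapsto\bar C$.

If $e_0=0$, the new set is equivalent to the original one, which gives (1). The case $e_0=1$ follows because goodness and the new set are both invariant under complementing all variables.

Let $v_1,\dots,v_t$ be all the variables, so $t\ge 3$. For each $j\le t$, add the tautologies
$$\{v_1,\bar v_1,\dots,v_j,\bar v_j\},\qquad \{v_1,\dots,v_t,\bar v_j\},\qquad\{\bar v_1,\dots,\bar v_t,v_j\}.$$
This preserves (1) and ensures (2).

Consider a permutation as in (3). The clauses of the first kind are the only ones with $C=\bar C$, and their sizes differ. So the permutation maps each $v_j$ to $v_j$ or $\bar v_j$. It must then map $\{v_1,\dots,v_t,\bar v_j\}$ to itself or its negation, so it treats all variables other than $v_j$ alike. Taking $j=1$ and $j=t$ gives (3). ∎

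## 4 Static Gossip

### 4.1 The Graph

Let $C_1,\dots,C_m$ be the clauses of $K^+$ together with all pairs $\{v,\bar v\}$. The table defines an initial graph $G_w$. Every literal is an agent, and $s\in\{0,1\}$ is called a *side*.

| Agent | Pure numbers |
|---|---|
| literal $v$, for a chance variable $v$ of part $i$ | $h_i^0,\ h_i^1$ |
| every other literal (called *passive*) | $p$ |
| *holder* $h_i^s$, for $i=1,2$ | the passive literals of part $i$, and $h_0^s$ |
| *holder* $h_0^s$ | the passive literals of part 0, and $u_0^s$ |
| *carrier* $u_j^s$, for $0\le j\le m$ | all $d_{j,k}^s$ if $j>0$; all $g_{j+1,k}^s$ if $j<m$; $p$ and $q$ if $j=m$ |
| *guard* $g_{j,k}^s$, for $k\in C_j$ | $k$ |
| *reader* $d_{j,k}^s$, for $k\in C_j$ | $g_{j,k}^s,\ u_j^{1-s}$ |
| $q$ | $p,\ \ell_2$ |
| $p$ | $\ell_1,\ \ell_2$ |
| $\ell_1$ and $\ell_2$ | $\ell_3$ |
| $\ell_3$ | none |

The intention is that side $s$ collects the literals of value $s$. This collection can pass a guard $g^s_{j,k}$ only if it omits $k$, because the guard must keep her only call for the end. The agents $\ell_1,\ell_2,\ell_3$ form a *lock* that enforces this. Let $B$ be the set of all other agents.

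Let $J$ exchange the two sides and fix the literals, $p$, $q$ and the lock.

**Lemma 10.** *The automorphisms of $G_w$ are the identity and $J$.*

*Proof.* Clearly $J$ is an automorphism. Every automorphism fixes $\ell_3$, the only agent without pure numbers. It then fixes $\ell_1$ and $\ell_2$, whose in-degrees differ, and hence $p$ and $q$. Only $u_m^0$ and $u_m^1$ have the pure number $q$. Composing with $J$ if necessary, we may assume that both are fixed.

Suppose $u_j^0$ and $u_j^1$ are fixed, with $j\ge1$. The readers $d^s_{j,k}$ are the midpoints of the two-step paths from $u_j^s$ to $u_j^{1-s}$, so they are preserved as a set. Hence so are their guards and the clause $C_j$, and $u^s_{j-1}$ is fixed.

By induction all carriers are fixed and each clause is preserved. Any two literals are separated by some $C_j$, so all literals are fixed. This determines the guards, readers and holders. ∎

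### 4.2 From Provers to a Strengthening

**Proposition 11.** *LNS is weakly successful on $G_w$. If $w\in L$, then $G_w$ is strengthenable.*

*Proof.* Let $f_1,f_2$ win every $r$. For each good assignment choose an extension to a model of $K^+$, with complementary extensions for complementary assignments. We use the following timetable. Steps with several kinds of calls are split into rounds in the order stated, with a separate round for each literal where an agent calls repeatedly.

1. Every chance variable $v$ calls one of her holders. Give $v$ the value $s$ if she calls side $s$.
2. For $i=1,2$, both holders $h_i^s$ can now tell the values of the chance variables of part $i$, and hence $x_i$. Give the answer variables the values encoding $y_i=f_i(x_i)$. Each passive literal of part $i$ with value $s$ is called by $h_i^s$.
3. Each $h_i^s$ with $i\in\{1,2\}$ calls $h_0^s$.
4. Both holders $h_0^s$ can now tell the assignment, which is good. Extend it to the chosen model. Each passive literal of part 0 with value $s$ is called by $h_0^s$. Then $h_0^s$ calls $u_0^s$.
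5. For $j=1,\dots,m$: carrier $u^s_{j-1}$ calls a guard $g^s_{j,k}$ such that she does not know $k$; every reader $d^s_{j,k}$ calls her guard; and $u_j^s$ calls all her readers.
6. Both $u_m^s$ call $q$. Then follow $q{\to}p;\ \ell_1{\to}\ell_3;\ p{\to}\ell_2;\ \ell_2{\to}\ell_3;\ p{\to}\ell_1;\ q{\to}\ell_2$.
7. The passive literals and both $u^s_m$ call $p$. Each holder calls a passive literal whom she does not know. Each chance variable calls her other holder. Each guard calls her literal. Each $u_j^s$ with $j<m$ calls a guard whom she does not know. Finally each reader $d^s_{j,k}$ calls $u_j^{1-s}$.

Count a literal of value $s$ as belonging to side $s$. In steps 1–5 no call connects the two sides, and each caller learns her callee's secret for the first time. In step 5, the literals known to $u^s_{j-1}$ are exactly those of value $s$. The model satisfies both $C_j$ and $\bar C_j$, so $C_j$ has a literal of value $1-s$, as required. No guard learns her literal.

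After step 5, $u_m^s$ knows all of side $s$. So step 6 makes $p$, $q$ and the lock experts.

Every call in step 7 goes to an expert, and it remains to check that the required pure numbers exist. The callers of $p$ do not know $p$. Every part has an answer or auxiliary variable, so every holder has the number of a passive literal of the other side. Chance variables and readers also call the other side. Guards do not know their literals. A carrier $u_j^s$ with $j<m$ knows only one of her at least two guards.

All rules commute with $J$, which complements the assignment. By Lemma 10, the timetable is a strongly successful strengthening.

For arbitrary $w$, take any provers and let step 1 encode $(x_1,x_2)\neq(Q_1(r),Q_2(r))$. The assignment is again good, so the same steps give a successful sequence. ∎

### 4.3 The Structure of Successful Sequences

Fix any successful sequence on $G_w$. A call is *final* if both parties are experts after it. The last call in which an agent takes part is final.

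**Lemma 12 (Lock).** *One of the secrets $\ell_1,\ell_3$ is never known to a non-expert in $B$.*

*Proof.* It suffices to show that one of these secrets leaves some subset of the lock only in final calls. If $\ell_1\to\ell_3$ does not occur, then $\ell_1$ takes part in just one call, which is final. So assume it occurs, and call it $\gamma$.

Each of $\ell_1,\ell_3$ has two possible partners, so any call involving either of them after $\gamma$ is final. If $\gamma$ is the first call involving $\ell_1$, or the first involving $\ell_3$, that agent's secret therefore leaves $\{\ell_1,\ell_3\}$ only in final calls.

Otherwise $p\to\ell_1$ and $\ell_2\to\ell_3$ both precede $\gamma$, and $\gamma$ is final. We show that the secret $\ell_3$ leaves $\{\ell_2,\ell_3\}$ only in final calls. Only $p\to\ell_2$ and $q\to\ell_2$ need consideration, and only if they follow $\ell_2\to\ell_3$. If just one does, it is the last call involving $\ell_2$.

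Suppose both do. Then $\ell_3$ knows nobody in $B$ before $\gamma$. Since $\gamma$ is final, $p$ knows all of $B$ when she calls $\ell_1$. That call precedes $p\to\ell_2$, for otherwise $\ell_1$ would learn $\ell_3$ from $p$ and could not make $\gamma$. Hence $p\to\ell_2$ is final.

Let $a\in B$ be the last partner of $p$ before $p\to\ell_1$. After their call, $a$ knows all of $B$ but not $\ell_1$. From $p\to\ell_1$ onwards, whoever knows $\ell_1$ also knows $a$, and cannot call her. So $a$ learns $\ell_1$ by a call of her own, which must go outside $B$. As $a\ne p$, this call is $q\to\ell_2$, which is therefore final too. ∎

A call is *early* if it precedes the first call that makes an agent of $B$ an expert.

Agents of $B$ are called only by non-experts in $B$. By Lemma 12, each of them therefore becomes an expert by a call of her own. The first to do so is $p$ or $q$, by calling into the lock. Secrets of $B$ enter the lock only through $p$ and $q$. We obtain:

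- **(E1)** Every secret of $B$ reaches $p$ or $q$ through early calls.
- **(E2)** Guards and passive literals make no early calls, and a guard $g^s_{j,k}$ does not learn $k$ in an early call.
- **(E3)** Each chance variable takes part in exactly one early call, made by herself.

For (E2), these agents need their only pure number later. For (E3), a chance variable needs one of her two numbers later, can be called only by guards, and is subject to (E1). In particular, the chance variables are the coins of $G_w$, and we identify outcomes with assignments to them.

For $i=1,2$, let $U_i$ consist of the literals and holders of part $i$. Let $F$ consist of all literals and holders. By (E2), only two calls can cross the boundary of $U_i$ early, namely $h_i^s\to h_0^s$ for $s=0,1$. For $F$ the two calls are $h_0^s\to u_0^s$. We call these the *exits* of the set.

For $U\in\{U_1,U_2,F\}$, the *parcel* $M_U^s$ is the set of members of $U$ known to the caller just before exit $s$. It is empty if that exit does not occur early. By induction on the early calls:

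- **(E4)** During the early calls, the members of $U$ known to an agent outside $U$ form a union of parcels of $U$.

**Lemma 13 (Parcels).** *Let $U\in\{U_1,U_2,F\}$. Every literal in $U$ lies in exactly one parcel, and giving value $s$ to the literals in $M_U^s$ defines an assignment $\beta_U$. Moreover:*

1. *$\beta_F$ is a model of $K^+$;*
2. *on part $i\in\{1,2\}$, $\beta_F$ equals $\beta_{U_i}$ or its complement;*
3. *if the sequence obeys $\alpha$, then $\alpha$ agrees with $\beta_{U_i}$ on the coins of part $i\in\{1,2\}$, and with $\beta_F$ on those of part 0.*

*Proof.* Take any $C_j\subseteq U$. Once we delete the edges excluded by (E2), the guards of $C_j$ on the two sides together separate $F$ from $p$ and $q$. By (E1), each secret of $U$ becomes known early to one of these guards. By (E2), that guard does not know all of $C_j$. So by (E4), every member of $U$ lies in a parcel that does not include $C_j$.

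Thus the parcels cover $U$. Neither includes $C_j$: if one did, the other would have to equal $U$ without including $C_j$. Applied to the pairs $\{v,\bar v\}$, this shows that $\beta_U$ is well defined. Applied to $M_F^0$ and the clauses of $K^+$, it gives (1).

By (E4), $M_F^s\cap U_i$ is a union of parcels of $U_i$. It contains exactly one literal of each variable of part $i$, so it is one of those parcels. This gives (2).

For (3), suppose a coin $c$ makes her early call to the holder who makes exit $s$ of $U$. If this precedes the exit, then $c\in M_U^s$, as claimed. Otherwise $c\in M_U^{1-s}$, and whoever learns $c$ also learns all of $M_U^s$. Then $M_U^s\subseteq M_U^{1-s}$, which is impossible. ∎

### 4.4 From a Strengthening to Provers

The first parcel to leave $U_i$ determines $\beta_{U_i}$, and with it an answer $y_i$. Until then $U_i$ has spoken to nobody outside. Its answer might still depend on the other question through the timing of calls. We show that this dependence can be limited to $O(\log n)$ bits.

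Start with the three *groups* $U_1$, $U_2$ and $A\setminus(U_1\cup U_2)$. A call between different groups is a *merging call*, and it unites them. The *signature* of a sequence lists its merging calls with their positions. A successful sequence has exactly two merging calls, so there are at most $n^8$ signatures of successful sequences.

**Lemma 14.** *Let $P$ be a strongly successful strengthening on $G_w$. One can choose, for each outcome $\alpha$, a successful $\sigma(\alpha)\in P$ obeying $\alpha$ with the following property. For $i=1,2$, the calls within $U_i$ before its first merging call are determined by the signature of $\sigma(\alpha)$ and the restriction of $\alpha$ to part $i$.*

*Proof.* We construct all the sequences together, one call at a time. At each length we maintain the following for every signature with at most one merging call:

> The outcomes whose current sequence has this signature form a product, with one factor for each group. On this product, the calls within a group, and their positions, depend only on that group's coins.

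This holds at length 0. Consider one nonempty product. There are at least two groups, and nobody knows anyone outside her own group. So the sequences are unsuccessful, hence non-terminal, and the views in each group depend only on its coins.

Apply Lemma 7, with the groups as the sets $E_i$. It extends all these sequences by a call whose caller is in one fixed group, and which depends only on that group's coins. Split that group's factor according to whether the new call is merging and, if so, which call it is. The resulting products are the new signature classes. When two groups unite, their factors are multiplied. So the invariant is preserved.

Once a sequence has two merging calls, extend it to any terminal sequence obeying its outcome, using Lemma 6. The claim is the invariant just before the first merging call of $U_i$. ∎

**Proposition 15.** *For all sufficiently long $w$, if $G_w$ is strengthenable then $w\in L$.*

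*Proof.* For each $r$, let $\alpha_r$ be the outcome that sets all reference variables to 0 and encodes $r,Q_1(r),Q_2(r)$. Consider the sequence $\sigma(\alpha_r)$ of Lemma 14. Let $y_i$ be the answer encoded by $\beta_{U_i}$. By Lemma 13, $\beta_F$ is a model of $K^+$ and encodes $(r,Q_1(r),Q_2(r),y_1,y_2)$. So the verifier accepts $y_1,y_2$ on $r$.

The first merging call of $U_i$ is early by (E1), so it is an exit. Its parcel is determined by its caller and the earlier calls within $U_i$, and that parcel determines $\beta_{U_i}$. By Lemma 14, $y_i$ is therefore a function of the signature and $Q_i(r)$.

Each signature thus defines provers who win every $r$ for which $\sigma(\alpha_r)$ has that signature. Some provers consequently win a fraction at least $n^{-8}$. Since $n$ is polynomial in $|w|$, this exceeds $2^{-|w|}$ for long $w$, and then $w\in L$. ∎

The reduction replaces each of the finitely many short words by a fixed long word with the same membership in $L$. Lemma 10 and Propositions 4, 11 and 15 prove Theorem 1(a).

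## 5 Dynamic Gossip with Prior Secrets

### 5.1 The Graph

When numbers travel, agents can bypass the guards. We therefore use a different graph $H_w$, built from $K^-$, in which an agent can lose a pure number by talking to someone who already knows the corresponding secret.

Every literal is again an agent. Let $Z=\{z_C\mid C\in K^-\}$, and order the answer variables within each part. Each agent starts with her own secret and those listed, together with the corresponding numbers.

| Agent | Secrets | Pure numbers |
|---|---|---|
| $c_v$, for a chance or auxiliary variable $v$ | none | $v,\ \bar v$ |
| literal $k$ of part 0 | all $z_C$ with $k\in C$ | $p$ |
| literal $k$ of a chance variable of part $i\in\{1,2\}$ | all $z_C$ with $k\in C$ | $h_i$ |
| $h_i$, for $i=1,2$ | none | both literals of the first answer variable of part $i$ |
| literal $k$ of an answer variable | all $z_C$ with $k\in C$ | both literals of the next answer variable of its part, or $p$ if there is none |
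| $p$ | all literals, $h_1,h_2$ | $Z$ |
| each $z_C$, and one further agent $\ell$ | $Z$ | $p$ |

Agent $c_v$ belongs to the part of $v$, and $h_i$ belongs to part $i$. Let $J$ exchange $k$ with $\bar k$ and $z_C$ with $z_{\bar C}$, fixing everyone else.

A pure number held after a call was a pure number of one of the parties before it. So the $c_v$ and $\ell$ are never called. We call all other agents *callable*. The $c_v$ are the coins, and an outcome makes true the literal that $c_v$ calls first.

**Lemma 16.** *The automorphisms of $H_w$ are the identity and $J$.*

*Proof.* Only the coins and $\ell$ have numbers that nobody else has, and among them only $\ell$ has a single pure number. So an automorphism fixes $\ell$ and $p$, and preserves $Z$. Of the remaining agents, the literals are those who know a member of $Z$. The complementary pairs are the two-element sets of pure numbers of agents other than $p$. The literals knowing $z_C$ are exactly those of $C$.

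The automorphism thus induces a permutation as in Lemma 9(3), and this permutation determines it. Both possibilities occur. ∎

An agent in one of the three parts is *clean* while she does not know $p$. Her *trace* is the set of agents outside $Z$ whom she knows.

**Lemma 17.** *After any sequence, the trace of a clean agent lies within her part and is connected in the undirected graph of the pure numbers of $H_w$. Her numbers and secrets are exactly those that the members of her trace had at the start. An agent in $Z\cup\{\ell\}$ who does not know $p$ has taken part in no call.*

*Proof.* We use induction on the sequence. Only calls between two agents who do not know $p$ matter. Such a caller is not in $Z\cup\{\ell\}$, since she could then call only $p$. So she is clean, and the callee was at the start a pure number of a member of her trace. The callee is therefore a clean agent of the same part, and the call joins two connected traces along an edge. ∎

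### 5.2 From Provers to a Strengthening

**Proposition 18.** *LNS is weakly successful on $H_w$. If $w\in L$, then $H_w$ is strengthenable.*

*Proof.* Let $f_1,f_2$ win every $r$. We use the following timetable.

1. Every coin calls one of her literals.
2. For $i=1,2$, the coins of part $i$ call $h_i$.
3. Agent $h_i$ can now tell the values of the chance variables of her part. She gives the answer variables the values encoding $f_i(x_i)$, and calls their true literals in order.
4. Agents $h_1,h_2$ and the coins of part 0 call $p$.
5. Agent $\ell$ calls $p$. Then all agents of $Z$ call $p$.
6. Each caller of step 4 calls a member of $Z$ whom she does not know.

Afterwards we permit every LNS call.

After step 4, $p$ knows everyone except $\ell$ and those $z_C$ for which $C$ is false. The assignment is good, so some clause of $K^-$ is false, whatever the auxiliary values are. Hence the calls of step 6 exist.

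After step 6, everyone who knows $p$ is an expert, and later calls preserve this. Everyone else is clean. From each agent of a part, a directed path of pure numbers of $H_w$ leads to $p$. By Lemma 17, a clean agent has the number of the first agent on her path whom she does not know. So she can still call, and all terminal sequences are successful.

The rules commute with $J$, so by Lemma 16 they define a strengthening. Weak success for arbitrary $w$ follows as in Proposition 11. ∎

### 5.3 From a Strengthening to Provers

**Lemma 19.** *Every successful sequence on $H_w$ contains $\ell\to p$. All earlier calls are made by clean agents. Just before $\ell\to p$, agent $p$ knows all coins but not all of $Z$.*

*Proof.* Agent $\ell$ is never called, so her first call is $\ell\to p$. After it she knows all callable agents and takes part in no further call. So this call makes her an expert, and $p$ already knew all coins. Everyone who later learns $\ell$ is an expert.

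No earlier call can leave its parties knowing all callable agents. Indeed, one of them is not $p$. She could not call again, and nobody who knows $\ell$ could call her, so she would never learn $\ell$.

Whoever knows $p$ knows all callable agents outside $Z$. The last call involving $p$ before $\ell\to p$ therefore leaves some member of $Z$ unknown to $p$.

Finally, consider an earlier caller who is not clean. Either she knows $p$ and calls a member of $Z$, or by Lemma 17 she is in $Z$ and calls $p$. In both cases the parties would then know all callable agents, which we have excluded. ∎

**Proposition 20.** *If $w$ is nonempty and $H_w$ is strengthenable, then $w\in L$.*

*Proof.* Let $P$ be strongly successful. Write outcomes as $\alpha=(\alpha_0,\alpha_1,\alpha_2)$, according to the parts. Starting from the empty sequence, we construct sequences $\sigma(\alpha)\in P$ of equal length that obey $\alpha$ and do not involve $\ell$. We maintain that the calls made by part $i$, and their positions, depend only on $\alpha_i$.

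By Lemma 19 all these calls are made by clean agents, and by Lemma 17 they go to the caller's part or to $p$. The parties are clean after such a call iff the callee was clean before it. So the set $E_i$ of clean agents of part $i$, and their views and traces, depend only on $\alpha_i$.

The view of $\ell$ is blank, so $\ell\to p$ is permitted after all the $\sigma(\alpha)$ or after none. Suppose it is permitted after none. The sequences are unsuccessful and hence non-terminal. By Lemma 19, only clean agents are permitted to call. Lemma 7 then extends all the sequences and preserves the invariant. Since lengths are bounded, we reach a stage where $\ell\to p$ is permitted after every $\sigma(\alpha)$.

At that stage, let $W_i$ be the union of the traces that agents of part $i$ had when they called $p$. It depends only on $\alpha_i$. By Lemma 19, $W_i$ contains all coins of part $i$. It also contains the literals they called first, since a coin's secret travels with that literal's secret.

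For $i=1,2$, one of these traces contains $c_{e_i}$. Its owner had the number of $p$, so it also contains a literal of the last answer variable. Being connected, it contains a literal of every answer variable of part $i$. Choose one literal in $W_i$ for each answer variable, depending only on $\alpha_i$, and make it true.

Together with $\alpha$, this gives an assignment $\beta$ whose true literals all lie in $W_0\cup W_1\cup W_2$. By Lemma 17, $p$ knows $z_C$ for every clause $C$ that $\beta$ satisfies. By Lemma 19, $\beta$ is therefore not a model of $K^-$.

Define $f_i(x_i)$ as the answer encoded by $\beta$ when $\alpha_i$ encodes $x_i$ with $e_i=0$. Fix $r$, and let the chance variables encode $r,Q_1(r),Q_2(r)$ with all references 0. The auxiliary variables belong to part 0, so varying them does not change the answers. No choice of them gives a model of $K^-$. The assignment is thus good, which means that $f_1,f_2$ win $r$. As $r$ was arbitrary, $w\in L$. ∎

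Lemma 16 and Propositions 4, 18 and 20 prove Theorem 1(b).

## 6 Limits of Strengthening Procedures

Fix either setting of Theorem 1. Suppose $P$ assigns a strengthening $P(G)$ to every graph $G$ of that setting. We call $P$ *complete* if $P(G)$ is strongly successful whenever $G$ is strengthenable. Complete strengthenings exist, since we may choose $P(G)$ for each isomorphism class. To *evaluate* $P$ is to decide, given $G$ and $\sigma$, whether $\sigma\in P(G)$.

**Corollary 21.** *In each setting of Theorem 1 there is an $\varepsilon>0$ such that:*

1. *Neither strengthenability nor its complement can be recognized in nondeterministic time $O(2^{n^\varepsilon})$.*
2. *No complete strengthening can be evaluated in time $O(2^{n^{\varepsilon/2}})$.*
3. *Unless $\mathrm{EXP}=\mathrm{NEXP}$, no complete strengthening can be evaluated in time $2^{\mathrm{poly}(n)}$. Under this assumption, no fixed composition of the four procedures of [1] and their limits, applied to LNS, is complete.*

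*Proof.* (1) Otherwise one of the two problems has such an algorithm for every $\varepsilon$. Our reductions are polynomial, so NEXP or coNEXP is contained in $\mathrm{NTIME}(2^n)$. In the second case $\mathrm{coNEXP}\subseteq\mathrm{NEXP}$, so these classes are equal. Either way $\mathrm{NEXP}\subseteq\mathrm{NTIME}(2^n)$, contradicting the nondeterministic time hierarchy theorem [6].

(2) If $P$ is complete, then $G$ is not strengthenable iff $P(G)$ has an unsuccessful terminal sequence. Such a sequence can be guessed and then checked with at most $n^2$ evaluations. Now apply (1).

(3) Exponential-time evaluation lets us list $P(G)$, and so decide strengthenability in exponential time. Each look-ahead or one-step procedure of [1] can be applied to an explicit execution tree in time polynomial in its size. Its limit is reached after at most as many iterations as the tree has nodes, because iterations only remove sequences. ∎

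Items (1) and (2) are unconditional. By (1), in these settings no characterization of the strengthenable graphs can be checked in polynomial time, even with a polynomial-size witness. Also, in any sound proof system with polynomial-time checkable proofs, some graphs that are not strengthenable have no polynomial-length proof of this fact.

## 7 Conclusions, Comparison, and Further Research

**Conclusions.** We determined the complexity of repairing LNS in static gossip, and in dynamic gossip with prior secrets. Without automorphisms, one successful sequence certifies that repair is possible. With one mirror symmetry, the problem is NEXP-complete.

**Comparison.** The closest work is [1], which introduced the problem and proved impossibility on two particular graphs. Its symmetry argument is our Lemma 6.

Apt, Kopczyński and Wojtczak [7] study the verification of a *given* protocol in an asynchronous model, and place partial correctness and termination in $\mathrm{coNP}^{\mathrm{NP}}$. Apt and Wojtczak [8] ask which graphs admit correct propositional protocols in that model. Our results concern a different class of protocols and do not answer their question.

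For centralized gossip, deciding whether the edges of an undirected network can be ordered so that everyone becomes an expert is NP-complete [9]. Cooper et al. [10] encode satisfiability using goals that forbid agents to learn certain secrets. Our guards play a similar role, but the prohibition is enforced by LNS and the lock, with the ordinary goal.

NEXP-hardness is familiar for teams with private information [11, 12]. There the input specifies the observations, the moves of the environment and the winning condition. Here all of these must come from a telephone network. The product arguments in Lemmas 7 and 14 follow the rectangle method of communication complexity [13].

**Further Research.** The main remaining case is dynamic gossip on initial graphs, for which we have only the upper bound. Theorem 1(a) does transfer to that model if the protocol to be strengthened is "LNS, using only one's original numbers": on initial graphs an agent's numbers are determined by her secrets, so exchanging numbers reveals nothing more. For unrestricted dynamic LNS, our reduction needs prior secrets, and we do not claim that $H_w$ is reachable from an initial graph. It also remains open whether Theorem 1(a) holds for undirected networks.

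## References

[1] H. van Ditmarsch, M. Gattinger, L. B. Kuijer, P. Pardo. Strengthening gossip protocols using protocol-dependent knowledge. *Journal of Applied Logics* 6(1), 2019. arXiv:1907.12321.

[2] M. Attamah, H. van Ditmarsch, D. Grossi, W. van der Hoek. Knowledge and gossip. *ECAI*, 2014.

[3] H. van Ditmarsch, J. van Eijck, P. Pardo, R. Ramezanian, F. Schwarzentruber. Dynamic gossip. arXiv:1511.00867.

[4] U. Feige, L. Lovász. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.

[5] G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.

[6] J. Seiferas, M. Fischer, A. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25, 1978.

[7] K. R. Apt, E. Kopczyński, D. Wojtczak. On the computational complexity of gossip protocols. *IJCAI*, 2017.

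[8] K. R. Apt, D. Wojtczak. Open problems in a logic of gossips. arXiv:1907.09097.

[9] F. Göbel, J. Orestes Cerdeira, H. J. Veldman. Label-connected graphs and the gossip problem. *Discrete Mathematics* 87, 1991.

[10] M. C. Cooper, A. Herzig, F. Maffre, F. Maris, P. Régnier. Simple epistemic planning: generalised gossiping. arXiv:1606.03244.

[11] G. L. Peterson, J. H. Reif. Multiple-person alternation. *FOCS*, 1979.

[12] D. S. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27, 2002.

[13] A. C. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.
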